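# Universality of Marginalizable Density Models with One Neuron per Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginalizable density model approximator (MDMA) of Gilboa, Pakman and Vatter can approximate every absolutely continuous multivariate distribution function. However, the existing proof rests on two other approximation theorems, one for monotone networks and one for finite mixtures. In this work, we give a direct proof that needs neither. We cut each axis into $m$ intervals of equal probability, assign one neuron to each interval, and bound the error by taking the expectation of one pointwise inequality. In dimension $d$, the bound is arbitrarily close to $d/m$ and holds uniformly on all of $\mathbb R^d$. The argument applies to every nondecreasing, nonconstant activation, including some for which the approximation theorem for monotone networks is false.

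## 1 Introduction

A basic question about a family of probability models is whether it can approximate every distribution. The question is especially relevant when the family has been restricted to make inference tractable. The MDMA [1] is such a family. It represents a cumulative distribution function (CDF) as a convex combination of products of univariate monotone networks, so that marginals and conditionals have explicit formulas. The main theorem of [1], Proposition 3 there, states that these models are dense among absolutely continuous CDFs in the uniform norm.

The natural approach, taken in [1], is to approximate twice. The target is first replaced by a mixture of product distributions, and each univariate factor is then replaced by a network. Each stage requires an approximation theorem of its own.

In this work, we show that both theorems can be dropped. The mixture weights are read off the target as the probabilities of the cells of a grid. A factor then only has to be close to $0$ on the left of a given interval and close to $1$ on its right. For a monotone function this is a condition at two points, and a single neuron can meet it. The resulting proof uses the intermediate value theorem, linearity of expectation and the triangle inequality. It also gives a stronger statement, with fewer assumptions and an explicit error bound.

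Section 2 discusses earlier arguments and the ideas we borrow. Section 3 describes the construction and states the results, and Section 4 comments on their scope. The proofs are in Appendix A, where Section A.1 alone is the complete proof of the main theorem.

## 2 Related work

The only earlier proof of the theorem that we know of is the one in [1]. It has four steps:

1. The logit of a univariate CDF is approximated by a staircase, whose steps are then replaced by neurons, following [3].
2. The estimate is carried through the output sigmoid, following [4].
3. It is extended to products and their mixtures.
4. The density of finite mixtures is quoted from the literature, for example [5].

The estimates are made on compact sets, for activations with limits $0$ and $1$. A remark treats $x+a\tanh x$ by letting $a$ grow with the required accuracy. Our proof replaces the first two steps by two-point interpolation and does not use the fourth.

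Universality is also known for related models. Tensorial mixture models [6] have the same algebraic form at the level of densities. Separable architectures [7] are treated with the Stone–Weierstrass theorem, which requires dense families of factors and does not give nonnegative weights or monotone factors.

The ingredients of our argument are classical. Cutting the line at quantiles is the usual way to prove the theorems of Pólya and of Glivenko–Cantelli [8]. The closest construction is the checkerboard approximation of a copula [9], whose array of cell probabilities is the tensor we use. Its error is at most $d/m$ (see [10, proof of Theorem 4.1.5] and [11, Eq. (7)]). In one dimension, convex combinations of steep sigmoids placed at quantiles appear in the analysis of neural autoregressive flows [12]. What we add is the observation that the checkerboard estimate ignores the shape of each factor inside its own interval. The networks therefore never have to approximate a prescribed univariate CDF.

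Two further known ideas enter only the complementary results. These are the inclusion of diagonal tensors in hierarchical decompositions [13], and the convexity of networks with nonnegative weights and convex nondecreasing activations [14, 15]. None of the results cited in this section is assumed in our proofs.

## 3 MDMAs with One Neuron per Factor

### 3.1 Notations

We write $[m]=\{1,\dots,m\}$ and $\rho(t)=1/(1+e^{-t})$. The set of absolutely continuous CDFs on $\mathbb R^d$ is $\mathcal F_d$, and $\|\cdot\|_\infty$ is the supremum norm over the whole space. A class of functions is *dense in* $\mathcal F_d$ if every $F\in\mathcal F_d$ is a uniform limit of its members.

For an activation $\sigma:\mathbb R\to\mathbb R$, applied coordinatewise, $\Phi_{l,r,\sigma}$ is the class of networks used in [1, 2]:

$$
\varphi=\rho\circ L_l\circ\sigma\circ L_{l-1}\circ\cdots\circ\sigma\circ L_0:\ \mathbb R\to[0,1].
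$$

There are $l$ hidden layers of width $r$, and each $L_k$ is affine with nonnegative weights and arbitrary biases. In particular, $\Phi_{1,1,\sigma}$ contains $\rho\circ L_1\circ\sigma\circ L_0$ for all increasing affine maps $L_0,L_1:\mathbb R\to\mathbb R$.

### 3.2 The bivariate case

The idea is easiest to see in the plane. Given a continuous CDF $F$, cut the plane into $m$ columns of probability $1/m$ each, and likewise into $m$ rows. A point $(x_1,x_2)$ lies in one column and one row. Every cell outside this cross is either contained in the quadrant $(-\infty,x_1]\times(-\infty,x_2]$ or disjoint from it. A product of two approximate step functions, one for the cell's column and one for its row, tells these two cases apart.

Weighting each product by the probability of its cell therefore nearly reproduces $F(x_1,x_2)$, apart from the contribution of the cross. The cross has probability at most $2/m$, wherever the point is.

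### 3.3 The multivariate case

**Definition 1** (MDMA [1]). The class $\mathrm{MDMA}_{m,d,l,r,\sigma}$ consists of the functions

$$
F_{A,\Phi}(\boldsymbol x)=\sum_{i_1,\dots,i_d=1}^m A_{i_1,\dots,i_d}\prod_{j=1}^d\varphi_{i_j,j}(x_j),
\qquad \boldsymbol x\in\mathbb R^d,
$$

where $\varphi_{i,j}\in\Phi_{l,r,\sigma}$ and the entries of $A$ are nonnegative and sum to $1$.

In dimension $d$ the cross becomes a union of $d$ slabs, which leads to the main result.

**Proposition 1.** *Let $\sigma$ be nondecreasing and nonconstant, and let $F$ be a CDF on $\mathbb R^d$ with continuous marginals. For every $m\ge1$ and $\epsilon\in(0,1/2)$, there is $F_{A,\Phi}\in\mathrm{MDMA}_{m,d,1,1,\sigma}$ such that*

$$
\|F_{A,\Phi}-F\|_\infty\le d\left(\epsilon+\frac1m\right). \tag{1}
$$

*In particular, $\bigcup_{m,l,r}\mathrm{MDMA}_{m,d,l,r,\sigma}$ is dense in $\mathcal F_d$.*

The last assertion contains [1, Proposition 3], where $\sigma$ is nonaffine, increasing and continuously differentiable. It covers $\sigma(x)=x+a\tanh x$ for each fixed $a\ge-1$.

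**Remark 1.** Suppose that $\sigma$ is also continuously differentiable and maps onto $\mathbb R$, as $x+a\tanh x$ does. Our factors have strictly positive weights, so they are continuously differentiable CDFs and $F_{A,\Phi}$ itself lies in $\mathcal F_d$. If $\sigma$ is bounded, no member of $\Phi_{l,r,\sigma}$ has limits exactly $0$ and $1$. This is why density must be understood as in Section 3.1.

### 3.4 Other architectures and the univariate networks

In practice, the MDMA is used with deeper networks and a structured tensor $A$. The construction extends to this setting.

**Proposition 2.** *Under the assumptions of Proposition 1, the bound (1) can be achieved in $\mathrm{MDMA}_{m,d,l,r,\sigma}$ for any prescribed $l,r\ge1$. With $m^d$ factors per coordinate in place of $m$, the tensor can also be taken diagonal or, when $d=2^p$ with $p\ge1$, of the hierarchical Tucker form used in [1].*

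The proof in [1] goes through the density of $\bigcup_{l,r}\Phi_{l,r,\sigma}$ in $\mathcal F_1$, which is Proposition 2 there. For activations with limits $0$ and $1$, our estimate recovers this statement as a by-product. For general activations it can fail.

**Proposition 3.** *Let $\sigma$ be nondecreasing.*

*(i) If $\sigma$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, then $\bigcup_r\Phi_{1,r,\sigma}$ is dense in $\mathcal F_1$.*

*(ii) If $\sigma$ is convex, then $\bigcup_{l,r}\Phi_{l,r,\sigma}$ is not dense in $\mathcal F_1$.*

The softplus $\log(1+e^x)$ is nonaffine, increasing, smooth and convex. A proof of the main theorem for all the activations allowed in [1] therefore cannot rely on universality of the individual networks.

## 4 Discussion

The proof shows that the tensor alone accounts for the universality of the MDMA, with the networks serving as soft thresholds. The construction is also compatible with marginalization. Replacing the factors of all but $s$ variables by $1$ gives the same construction for the corresponding marginal of $F$, with error at most $s(\epsilon+1/m)$.

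Like the theorem of [1], Proposition 1 concerns CDFs, and does not assert convergence of densities or of conditional distributions. The tensor may have $m^d$ nonzero entries, so the result does not explain the performance of small hierarchical models.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

Fix $u<v$ with $\sigma(u)<\sigma(v)$. Given an interval $I$ containing two points $a<b$, let $L_0$ be the affine map sending $a,b$ to $u,v$. Let $L_1$ be the affine map sending $\sigma(u),\sigma(v)$ to $\rho^{-1}(\epsilon),\rho^{-1}(1-\epsilon)$. Both are increasing, so $\varphi_I=\rho\circ L_1\circ\sigma\circ L_0$ is a nondecreasing member of $\Phi_{1,1,\sigma}$, with $\varphi_I(a)=\epsilon$ and $\varphi_I(b)=1-\epsilon$. Its values lie in $[0,\epsilon]$ to the left of $I$, in $[1-\epsilon,1]$ to the right of $I$, and in $[0,1]$ on $I$. Hence

$$
\big|\varphi_I(x)-\mathbf 1_{y\le x}\big|\le\epsilon+\mathbf 1_{x\in I}
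\qquad\text{for all } y\in I,\ x\in\mathbb R. \tag{2}
$$

Let $(X_1,\dots,X_d)$ have CDF $F$. Cut the $j$th axis at points where the continuous CDF of $X_j$ equals $1/m,\dots,(m-1)/m$. This partitions $\mathbb R$ into nondegenerate intervals $I_{1,j},\dots,I_{m,j}$, each containing $X_j$ with probability $1/m$. Define $R_j\in[m]$ by $X_j\in I_{R_j,j}$, and set

$$
A_{i_1,\dots,i_d}=\mathbb P[R_1=i_1,\dots,R_d=i_d],\qquad \varphi_{i,j}=\varphi_{I_{i,j}}.
$$

For $s_j,t_j\in[0,1]$, changing one factor at a time gives $|\prod_j s_j-\prod_j t_j|\le\sum_j|s_j-t_j|$. Combining this with (2) at $y=X_j$, we obtain for every $\boldsymbol x\in\mathbb R^d$

$$
\begin{aligned}
|F_{A,\Phi}(\boldsymbol x)-F(\boldsymbol x)|
&=\Big|\,\mathbb E\Big[\prod_{j=1}^d\varphi_{R_j,j}(x_j)-\prod_{j=1}^d\mathbf 1_{X_j\le x_j}\Big]\Big|\\
&\le\sum_{j=1}^d\Big(\epsilon+\mathbb P[x_j\in I_{R_j,j}]\Big)
=d\left(\epsilon+\frac1m\right).
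\end{aligned}
$$

The last equality holds because $x_j\in I_{R_j,j}$ exactly when $X_j$ falls in the one interval that contains $x_j$. This proves (1). Every $F\in\mathcal F_d$ has continuous marginals, so taking $m$ large and $\epsilon$ small gives density. ∎

### A.2 Proof of Proposition 2

Let $L$ be the increasing affine map sending $\sigma(u),\sigma(v)$ to $u,v$. Then $\sigma\circ L$ is nondecreasing and fixes $\sigma(u)$ and $\sigma(v)$. Inserting $l-1$ copies of it between $\sigma\circ L_0$ and $L_1$ gives a network of depth $l$ that still satisfies (2). To reach width $r$, replace each hidden neuron by $r$ copies and divide the outgoing weights by $r$. This does not change the function, and the rest of Section A.1 applies as written.

Next, list the $M=m^d$ terms of the resulting model as

$$
F_{A,\Phi}(\boldsymbol x)=\sum_{k=1}^M \alpha_k\prod_{j=1}^d\psi_{k,j}(x_j), \tag{3}
$$

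where the $\alpha_k$ are the entries of $A$ and each $\psi_{k,j}$ is one of the $\varphi_{i,j}$. This is an MDMA with a diagonal tensor.

For $d=2^p$, the hierarchical Tucker model of [1] starts from $\psi^1_{k,j}=\psi_{k,j}(x_j)$ and forms

$$
\psi^{\ell+1}_{i,j}=\sum_{k=1}^M\lambda^\ell_{i,k,j}\,\psi^\ell_{k,2j-1}\,\psi^\ell_{k,2j},
\qquad 1\le\ell<p.
$$

Its output is $\sum_k\lambda^p_k\,\psi^p_{k,1}\psi^p_{k,2}$, and all the coefficients must be nonnegative and sum to $1$ over $k$. Choosing $\lambda^\ell_{i,k,j}=\mathbf 1_{i=k}$ for $\ell<p$ and $\lambda^p_k=\alpha_k$ gives (3). ∎

### A.3 Proof of Proposition 3

(i) Let $F\in\mathcal F_1$ and $\eta,\epsilon\in(0,1/2)$. Put $B=\rho^{-1}(1-\eta)$ and $F_\eta=\min(\max(F,\eta),1-\eta)$. Then $H=(\rho^{-1}\circ F_\eta+B)/(2B)$ is a continuous CDF, and $F_\eta=\rho(2BH-B)$.

Choose $u<v$ with $\sigma(u)\le\epsilon$ and $\sigma(v)\ge1-\epsilon$. With $L_0$ as in Section A.1, the function $\sigma\circ L_0$ takes values in $[0,1]$ and satisfies (2). These are the only properties of $\varphi_I$ used in the estimate. Applying it with $d=1$ to $H$ gives increasing affine maps $L_{0,1},\dots,L_{0,m}$ such that $h=\frac1m\sum_{i=1}^m\sigma\circ L_{0,i}$ satisfies $\|h-H\|_\infty\le\epsilon+1/m$.

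The function $\varphi=\rho(2Bh-B)$ belongs to $\Phi_{1,m,\sigma}$. Since $\rho$ is $1/4$-Lipschitz,

$$
\|\varphi-F\|_\infty\le\eta+\frac B2\left(\epsilon+\frac1m\right).
$$

Choosing first $\eta$, and then $\epsilon$ and $m$, makes this arbitrarily small.

(ii) Convexity is preserved by nonnegative linear combinations, by adding constants, and by applying a convex nondecreasing function. Hence $g=\rho^{-1}\circ\varphi$ is convex for every $\varphi\in\Phi_{l,r,\sigma}$, and so

$$
2g(0)\le g(-1)+g(1).
$$

Take a continuous piecewise linear CDF $F$ whose values at $-1,0,1$ are $\rho(-2),\rho(0),\rho(1)$. If a sequence of networks converged to $F$ at these three points, the inequality would give $0\le-1$ in the limit, a contradiction. ∎
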